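\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Private Information Retrieval With Arbitrary Privacy Requirements: Worst-Case Capacity and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

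\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
In this paper, we study how much download is saved in private information retrieval (PIR) when the desired index has to be hidden from only some of the servers. We use the model of Nomeir, Meel and Ulukus, with $N$ non-colluding servers. Each message is stored on at least $r\geq 2$ servers, and must be retrieved privately from a prescribed set of at most $m$ servers that includes those storing it. Let $C^*(N,r,m)$ be the worst-case capacity over all such storage and privacy patterns and all numbers of messages. For $r=2$, we find it exactly:
\[
C^*(N,2,m)=\Big(\min_{t\in\{1,\ldots,N-m+1\}}\Big[\frac{m(N-m+1)}{t}+t-1\Big]\Big)^{-1}.
\]
This is also the limiting capacity of a uniformly random system with these parameters, as the number of messages grows. It exceeds the classical guarantee $1/N$ if and only if $m<N/2$. For every $r$, we show that $C^*(N,r,m)$ is within absolute constant factors of $(r-1)/\sqrt{mN}$, and that it is asymptotic to $\sqrt{r(r-1)/(8mN)}$ when $r^2m=o(N)$. In the latter regime, for $r\geq 3$, the same expression gives the capacity of the complete $r$-uniform hypergraph under every balanced privacy pattern, including local privacy. The schemes are linear, and the converses hold for nonlinear schemes as well.
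\end{abstract}

\section{Introduction and Motivation}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. The best ratio of desired to downloaded symbols, the capacity, was found in \cite{sun_jafar} for servers that all store every message. In graph PIR (GPIR) \cite{raviv,banawan,sadeh}, each message is stored on only a few servers, and retrieval is far more expensive. If each message has $r$ copies, the rate $(r-1)/N$ is always achievable, and it cannot be improved for symmetric storage with many messages \cite{jia_jafar}.

Two recent models try to avoid this cost by weakening the privacy requirement. In local PIR (LPIR) \cite{local}, an index is hidden only from the servers that store the message. Reference \cite{local} obtains rates of order $1/\sqrt N$ on complete graphs and multigraphs, and finds the capacity for cycles, stars and odd paths. Nomeir, Meel and Ulukus \cite{source} then let each message have its own set of servers from which it is hidden, so that LPIR and GPIR are the two extreme cases. Their exact results concern particular privacy patterns on paths and cycles. They ask for a general method of proving upper bounds, and for the behavior of the capacity as $N$ or $K$ grows.

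The model raises a basic quantitative question. If each message has to be hidden from only $m$ of the $N$ servers, what rate is guaranteed? To our knowledge, the best explicit guarantee covering all patterns has been the GPIR rate $(r-1)/N$, which does not depend on $m$. We denote the optimal guarantee by $C^*(N,r,m)$.

In this paper, we first find $C^*(N,2,m)$ for all $2\leq m\leq N$, and show that it is the limiting capacity of a uniformly random system as $K\to\infty$ (Theorem~\ref{thm_exact}). When $m/N\to\rho$ and $N\to\infty$, the download per server and per desired symbol satisfies
\begin{align}\label{eq_circle}
\frac{1}{N\,C^*(N,2,m)}\longrightarrow
\begin{cases}
2\sqrt{\rho(1-\rho)}, & \rho\leq 1/2,\\
1, & \rho\geq 1/2.
\end{cases}
\end{align}
Thus, dropping privacy at up to half of the servers guarantees no gain at all. For two copies and equal message lengths, we also find the exact guarantee when only the average number of private servers is bounded (Theorem~\ref{thm_average}). Next, we prove that $C^*(N,r,m)=\Theta(r/\sqrt{mN})$, uniformly over $2\leq r\leq m\leq N$ (Theorem~\ref{thm_order}). Finally, we find the leading constant when $r^2m=o(N)$. For $r\geq3$, the complete $r$-uniform hypergraph attains it under every privacy pattern that loads the servers evenly (Theorem~\ref{thm_sharp}). The exact value of $C^*(N,r,m)$ for $r\geq 3$ remains open in general.

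Our tools come from exact-repair regenerating codes. The schemes combine the random masking of \cite{chor,raviv,jia_jafar} with the layers of \cite{layered}, and with the exterior powers that underlie determinant codes \cite{determinant,multilinear}. Exterior powers have also been used in PIR against collusion \cite{squeeze}. The converses start from Lemma~\ref{lem_profile}, which is a form of the conditional resampling argument by which Tian \cite{tian} proved layered codes optimal. Its linear ancestor is the rank argument of \cite{prakash}, and conditional copies go back to \cite{zhang_yeung}. That argument treats a single function of the data. In PIR, several servers share the same side information, and the joint law of their queries changes with the desired index. Theorem~\ref{thm_converse} handles both difficulties, for any storage hypergraph and privacy pattern.

Section~\ref{sec_form} gives the model, and Section~\ref{sec_ex} gives two examples. Section~\ref{sec_gen} develops the general scheme and the general converse. Sections~\ref{sec_two} and~\ref{sec_r} apply them to two copies and to $r$ copies, respectively. Section~\ref{sec_conc} lists open problems.

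\emph{Notations:} We write $[a]=\{1,\ldots,a\}$, and $X_{\mathcal{A}}$ for the tuple $(X_i)_{i\in\mathcal{A}}$. For variables indexed by $0,1,\ldots,d$, the subscripts $<l$, $\leq l$ and $>l$ refer only to indices in $[d]$. The $t$th exterior power of a vector space $V$ is $\Lambda^tV$. Entropies are measured in field symbols.

\section{Problem Formulation}\label{sec_form}
\subsection{Preliminaries}
\begin{definition}[System]
A system $\bS$ with $N$ servers and $K$ messages assigns to each $k\in[K]$ a \emph{type} $(\cR_k,\cN_k)$, where $\cR_k\subseteq\cN_k\subseteq[N]$. The servers in $\cR_k$ store message $k$. The servers in $\cN_k$ are \emph{private} for $k$, and the others are its \emph{helpers}. The storage and the privacy set of server $n$ are $\cI_n=\{k:n\in\cR_k\}$ and $\cP_n=\{k:n\in\cN_k\}$.
\end{definition}

LPIR is the case $\cN_k=\cR_k$ for all $k$. A message with $\cN_k=[N]$ is called extremely private in \cite{source}, and GPIR is the case where all messages are of this kind.

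\begin{definition}[Complete system]
For $2\leq r\leq m\leq N$, the system $\bS^M_{N,r,m}$ has $M$ messages of every type $(\cR,\cN)$ with $|\cR|=r$ and $|\cN|=m$.
\end{definition}

\subsection{Problem Statement}
The messages $W_1,\ldots,W_K$ are independent, and $W_k$ consists of $L_k$ independent uniform symbols of a finite field $\F$. To retrieve $W_k$, the user draws queries $Q^{[k]}_{[N]}$, possibly null, independently of the messages. Server $n$ returns $A_n^{[k]}=f_n(Q_n^{[k]},W_{\cI_n})$. Privacy requires that the law of $Q_n^{[k]}$ be the same for all $k\in\cP_n$, and decodability requires that
\begin{align}
H(W_k\mid A^{[k]}_{[N]},Q^{[k]}_{[N]})=0.
\end{align}
The rate is $\sum_kL_k/\sum_kD_k$, where $D_k=\sum_nH(A_n^{[k]})$. The capacity $C(\bS)$ is its supremum over all fields, lengths and schemes. The \emph{worst-case capacity} is
\begin{align}
C^*(N,r,m)=\inf\big\{C(\bS):\ |\cR_k|\geq r\text{ and }|\cN_k|\leq m\text{ for all }k\big\},
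\end{align}
where $\bS$ has $N$ servers and any finite number of messages.

By privacy, the joint law of $(Q_n^{[k]},A_n^{[k]},W_{[K]})$ is the same for all $k\in\cP_n$. We write $(Q_n,A_n)$ for a query and an answer with this common law, and put
\begin{align}
x_n=H(A_n),\qquad \bar x=\frac1N\sum_{n}x_n,\qquad \gamma_k=\sum_{n\notin\cN_k}H(A_n^{[k]}),
\end{align}
with $x_n=0$ if $\cP_n=\emptyset$. Then $D_k=\sum_{n\in\cN_k}x_n+\gamma_k$.

\begin{remark}
As in \cite{source}, a scheme may choose unequal lengths. All our schemes use equal lengths. Hence the results also hold when equal lengths are required. Only Theorem~\ref{thm_average} depends on that requirement.
\end{remark}

\section{Motivating Examples}\label{sec_ex}
\begin{example}[$N=5$, $r=m=2$]\label{ex_five}
Let each pair of servers share any number of $3$-bit messages, under local privacy. Consider the five \emph{layers} $S_a=[5]\setminus\{a\}$. For each layer $S_a$ and each pair $\{u,v\}\subseteq S_a$, the user draws a uniformly random binary combination $z^a_{uv}=z^a_{vu}$ of the bits shared by $u$ and $v$. The bits $\sigma^a_u=\sum_{v\in S_a\setminus\{u\}}z^a_{uv}$, $u\in S_a$, add up to zero.

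Table~\ref{tab_five} retrieves a message $(w_1,w_2,w_3)$ stored on servers $1$ and $2$. Each of the last three rows adds up to a desired bit. Servers $1$ and $2$ answer in all of their layers and see uniform coefficients, so privacy holds. The helpers answer only where they are needed. The rate is $\frac3{14}>\frac15$, and Theorem~\ref{thm_exact} shows that $C^*(5,2,2)=\frac3{14}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & server 1 & server 2 & server 3 & server 4 & server 5\\ \hline
$S_1$ & & $\sigma^1_2$ & & & \\ \hline
$S_2$ & $\sigma^2_1$ & & & & \\ \hline
$S_3$ & $\sigma^3_1+w_1$ & $\sigma^3_2$ & & $\sigma^3_4$ & $\sigma^3_5$\\ \hline
$S_4$ & $\sigma^4_1+w_2$ & $\sigma^4_2$ & $\sigma^4_3$ & & $\sigma^4_5$\\ \hline
$S_5$ & $\sigma^5_1+w_3$ & $\sigma^5_2$ & $\sigma^5_3$ & $\sigma^5_4$ & \\ \hline
\end{tabular}
\caption{Answers in Example~\ref{ex_five}.}
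\label{tab_five}
\end{table}
\end{example}

\begin{example}[$N=7$, $r=2$, $m=3$]
The same construction with seven layers retrieves $5$ symbols by downloading $6$ from each private server and $4$ from each helper. Its rate $\frac5{34}$ is not optimal. The scheme of Theorem~\ref{thm_exact} retrieves $4$ symbols by downloading $5$ from each private server and $3$ from each helper, and it attains $C^*(7,2,3)=\frac4{27}$.
\end{example}

\section{Results on General Systems}\label{sec_gen}
We begin with a sufficient condition for a linear scheme. It says that, after decoding maps are applied, whatever a private server contributes through a message can be canceled by the other servers that store that message.

\begin{theorem}[General scheme]\label{thm_scheme}
Fix a finite-dimensional $\F$-vector space $V_n$ for each server, and subspaces $E_{n,i}\subseteq V_n$ for $i\in\cI_n$. Suppose that, for every $k$, there are a space $T$ of dimension $L$, linear maps $\pi_n:V_n\to T$ for $n\in\cN_k$, and subspaces $B_n\subseteq T$ for $n\notin\cN_k$, such that
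\begin{align}
F_{n,i}&\subseteq\sum_{v\in\cR_i\setminus\{n\}}F_{v,i},\qquad i\in[K],\ n\in\cR_i\cap\cN_k,\label{eq_cancel}\\
T&=\sum_{n\in\cR_k}F_{n,k},\label{eq_span}
\end{align}
where $F_{n,i}=\pi_n(E_{n,i})$ if $n\in\cN_k$, and $F_{n,i}=B_n$ otherwise. Then there is a scheme with all lengths equal to $L$, in which a private server $n$ sends $\dim V_n$ symbols and a helper $n$ sends $\dim B_n$ symbols.
\end{theorem}

\begin{proof}
Fix $k$ and a basis $e_1,\ldots,e_L$ of $T$. For this retrieval, replace $E_{n,i}$ by $B_n$ at each helper $n$, and let $\pi_n$ be the inclusion there. Independently for each $i\in[K]$ and $a\in[L]$, draw $(c_{n,i,a})_{n\in\cR_i}$ uniformly among the solutions in $\prod_{n\in\cR_i}E_{n,i}$ of
\begin{align}
\sum_{n\in\cR_i}\pi_n(c_{n,i,a})=\begin{cases}e_a,&i=k,\\0,&i\neq k.\end{cases}
\end{align}
Solutions exist by \eqref{eq_span}. Server $n$ receives its own vectors $c_{n,i,a}$ and returns $A_n^{[k]}=\sum_{i\in\cI_n}\sum_aW_i(a)c_{n,i,a}$. Then $\sum_n\pi_n(A_n^{[k]})=\sum_aW_k(a)e_a$, which determines $W_k$.

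Let $n\in\cN_k$. By \eqref{eq_cancel}, the affine space of solutions projects onto all of $E_{n,i}$ in coordinate $n$. The query to $n$ is therefore uniform on $\prod_{i\in\cI_n}E_{n,i}^L$, which does not depend on $k$.
\end{proof}

When building schemes, we may ignore surplus copies of messages, and we may enlarge the sets $\cN_k$.

\begin{remark}\label{rem_gpir}
Keep $r$ copies of each message and make all servers private. Take $V_n=E_{n,i}=\F$, and choose vectors $\pi_n(1)\in T=\F^{r-1}$ such that any $r-1$ of them form a basis. This recovers the rate $(r-1)/N$ of \cite{jia_jafar}.
\end{remark}

\begin{corollary}[Layered scheme]\label{cor_layer}
Let $|\cR_k|\geq r\geq2$ for all $k$. Let $S$ be a random subset of $[N]$ whose law is rational and invariant under permutations, with $\phi=\Pr(|S\cap[r]|\geq2)>0$. There is a scheme in which, per desired symbol, each private server sends $\Pr(1\in S)/\phi$ symbols and each helper sends $\Pr(N\in S\mid |S\cap[r]|\geq2)$ symbols.
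\end{corollary}

\begin{proof}
Assume $|\cR_k|=r$. View $S$ as a uniform member of a finite multiset of layers, and take one basis vector $e_S$ for each member. Set
\begin{align*}
V_n&=\langle e_S:n\in S\rangle,& E_{n,i}&=\langle e_S:n\in S,\ |S\cap\cR_i|\geq2\rangle,\\
T&=\langle e_S:|S\cap\cR_k|\geq2\rangle,& B_n&=V_n\cap T,
\end{align*}
and let $\pi_n$ be the coordinate projection. Suppose $n$ is private and $e_S\in F_{n,i}$. Then $S$ contains another $v\in\cR_i$, and $e_S\in F_{v,i}$ whether $v$ is private or not. This gives \eqref{eq_cancel}. Condition \eqref{eq_span} is immediate, and counting dimensions gives the downloads.
\end{proof}

We turn to the converse. Let $X_0,\ldots,X_d$ be independent finite random variables, let $A=f(X_0,\ldots,X_d)$, and fix an integer $t\geq1$. Let the \emph{seeds} $\xi=(\xi^0,\ldots,\xi^{t-1})$ be copies of $(X_1,\ldots,X_d)$, independent of each other and of $X_0,\ldots,X_d$. For $l\in[d]$ and $0\leq s<t$, put
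\begin{align}
A_l^s=f(X_0,\ldots,X_l,\xi^s_{l+1},\ldots,\xi^s_d).
\end{align}
Let each $U_l^0$ be constant. For $s=0,\ldots,t-1$ and each $l\in[d]$, use fresh randomness to draw $Z_l^s$ from the conditional law of $(A_l^s,U^s_{<l})$ given $(X_l,\xi)$, and set $U_l^{s+1}=(U_l^s,Z_l^s)$. By induction on $s$, the following holds.
\begin{itemize}
\item[($\ast$)] Given $\xi$, the variables $U_1^s,\ldots,U_d^s$ are the outputs of independent channels with inputs $X_1,\ldots,X_d$, respectively. These channels depend only on $\xi^0,\ldots,\xi^{s-1}$.
\end{itemize}

\begin{definition}[Profile of a function]
The profile of $f$ consists of the numbers
\begin{align}
\Delta_l(f)=\sum_{s=0}^{t-1}\delta_l^s(f),\qquad\text{where}\quad \delta_l^s(f)=I(X_l;A\mid X_{>l},U^s_{<l},\xi),\quad l\in[d].
\end{align}
\end{definition}

\begin{lemma}\label{lem_profile}
We have $\sum_{l=1}^d\Delta_l(f)\leq\binom{t+1}{2}H(A)$. Moreover, if $j\in[d]$ and $Y_l$ is a function of $X_l$ for $1\leq l<j$, then
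\begin{align}\label{eq_telescope}
\sum_{s=0}^{t-1}I(Y_{<j};A\mid X_j,X_{>j},U^s_{<j},\xi)\leq\sum_{l=1}^{j-1}H(Y_l).
\end{align}
\end{lemma}

\begin{proof}
Replacing $Z_l^s$ by $(A_l^s,U^s_{<l})$ preserves the joint law with $(X_l,U_l^s,\xi)$. Also, $U^s_{<l}$ is independent of $(X_l,U_l^s)$ given $\xi$. Hence, for any function $Y_l$ of $X_l$,
\begin{align}\label{eq_swap}
I(Y_l;Z_l^s\mid U_l^s,\xi)=I(Y_l;A_l^s\mid U^s_{\leq l},\xi)=I(Y_l;A\mid X_{>l},U^s_{\leq l},\xi).
\end{align}
For the second equality, note that $\xi^s_{>l}$ and $X_{>l}$ have the same law, and that by ($\ast$) each is independent of $(X_0,X_{\leq l},U^s_{\leq l},\xi^0,\ldots,\xi^{s-1})$. The remaining seeds are independent of everything else in these expressions. The same argument without $U_l^s$ gives $I(X_l;Z_l^s\mid\xi)=\delta_l^s(f)$.

Put $\eta_l^s=I(X_l;Z_l^s\mid U_l^s,\xi)$. By ($\ast$), we may add $U^s_{>l}$ to the conditioning in the last term of \eqref{eq_swap}. The chain rule then gives
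\begin{align}
\sum_{l=1}^d\eta_l^s=I(X_{[d]};A\mid U^s_{[d]},\xi)\leq H(A).
\end{align}
Since $\delta_l^s(f)\leq I(X_l;U_l^{s+1}\mid\xi)=\eta_l^0+\cdots+\eta_l^s$, the first claim follows by summing over $l$ and $s$.

For the second claim, expand in decreasing order of $l$ and use ($\ast$) and \eqref{eq_swap}:
\begin{align}
I(Y_{<j};A\mid X_j,X_{>j},U^s_{<j},\xi)&\leq\sum_{l=1}^{j-1}I(Y_l;A,X_{>l},U^s_{>l}\mid U^s_{\leq l},\xi)\\
&=\sum_{l=1}^{j-1}I(Y_l;Z_l^s\mid U_l^s,\xi).
\end{align}
The sum over $s$ of the $l$th term is $I(Y_l;U_l^t\mid\xi)\leq H(Y_l)$.
\end{proof}

\begin{definition}[Profile of a server]
Let $\bB=(\cB_0,\ldots,\cB_d)$ be a list of disjoint subsets of $\cI_u$. Once $Q_u$ and the messages outside the list are fixed, $A_u$ is a function of $W_{\cB_0},\ldots,W_{\cB_d}$. We denote its profile, averaged over $Q_u$ and those messages, by $\Delta_{u,l}(\bB)$, $l\in[d]$.
\end{definition}

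By privacy, the profile of $u$ does not depend on which message of $\cP_u$ is retrieved. Its entries are nonnegative, and Lemma~\ref{lem_profile} gives
\begin{align}\label{eq_budget}
\sum_{l=1}^d\Delta_{u,l}(\bB)\leq\binom{t+1}{2}x_u.
\end{align}
For $k\in\cF\subseteq[K]$, we also define $\epsilon_u(k,\cF)=I(W_k;A_u\mid Q_u,W_{[K]\setminus\cF})$. Since the messages are independent, this quantity does not increase when $\cF$ grows, and
\begin{align}\label{eq_eps}
\sum_{k\in\cF}\epsilon_u(k,\cF)\leq x_u.
\end{align}

\begin{theorem}[General converse]\label{thm_converse}
Consider any scheme for any system. Fix a message $k$, write $\cR=\cR_k$, and fix positive integers $c$, $t$ and $j\leq d$. Let $\cB_0,\ldots,\cB_d$ be disjoint sets of messages with $k\in\cB_j$. Let $\cG_0,\ldots,\cG_d$ be disjoint subsets of $[N]\setminus\cR$ with $\cG_j=\emptyset$. Assume that
\begin{enumerate}
\item $\cR_i\subseteq\cR\cup\cG_0\cup\cG_l$ for every $l$ and every $i\in\cB_l$;
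\item $|\cR_i\cap\cR|=1$ for every $l\neq j$ and every $i\in\cB_l$;
\item $|\cR_i\cap\cR|\leq c$ for every $i\in\cB_j\setminus\{k\}$.
\end{enumerate}
Put $\bB_u=(\cB_l\cap\cI_u)_{l=0}^d$, $\epsilon_u=\epsilon_u(k,\cB_0\cup\cB_j)$ and $y_l=\sum_{n\in\cG_l}H(A_n^{[k]})$. Then
\begin{align}\label{eq_converse}
t\Big(L_k-y_0-\frac1c\sum_{u\in\cR}\epsilon_u\Big)\leq\Big(1-\frac1c\Big)\sum_{u\in\cR}\Delta_{u,j}(\bB_u)+\sum_{l=1}^{j-1}y_l.
\end{align}
\end{theorem}

\begin{remark}
The answers of $\cG_l$ may cancel interference at all servers of $\cR$ at once, yet $y_l$ appears only once on the right of \eqref{eq_converse}. Treating the servers of $\cR$ separately would count it $|\cR|$ times.
\end{remark}

\begin{proof}
Fix all queries for $k$ and all messages outside $\cB_0\cup\cdots\cup\cB_d$. We average over them at the end. Let $X_l=W_{\cB_l}$ and $X_{u,l}=W_{\cB_l\cap\cI_u}$. For $u\in\cR$, write $A_u=g_u(X_{u,0},\ldots,X_{u,d})$, and let $A=(A_u)_{u\in\cR}$. Let $Y_l$ be the answers of $\cG_l$. By assumption 1, $Y_l$ is a function of $X_l$ for $l\geq1$, and the servers outside $\cR$ and the sets $\cG_l$ give constant answers. Apply the construction preceding Lemma~\ref{lem_profile} to the joint answer $A$, and put
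\begin{align}
\Omega_s=(X_{>j},U^s_{<j},\xi).
\end{align}
By ($\ast$), $\Omega_s$ is independent of $X_j$.

\emph{Step 1: The construction splits over the servers.} We claim that, given $\xi$ and for $1\leq l<j$, the variable $U_l^s$ is a tuple $(U^s_{u,l})_{u\in\cR}$ of outputs of independent channels with inputs $X_{u,l}$. Moreover, the $u$th channel is the one built from $g_u$ alone, using the part of $\xi$ indexed by $\cI_u$.

This is trivial for $s=0$. Suppose it holds for $s$, and let $l<j$. By assumption 2, each of $X_0,\ldots,X_l$ consists of independent parts, one for each $u\in\cR$. In $A_l^s$, all later blocks are replaced by seeds. Write $A^s_{u,l}$ for the $u$th component of $A_l^s$. The triples $(X_{u,l},A^s_{u,l},U^s_{u,<l})$, $u\in\cR$, are then independent given $\xi$. So the channel that produces $Z_l^s$ is the product of the corresponding channels for the functions $g_u$, which proves the claim.

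It follows that the answers $A_u$ are conditionally independent given $(X_j,\Omega_s)$. Furthermore, given $\xi$, the variables $U^s_{v,<j}$ for $v\neq u$ and the messages not stored at $u$ are jointly independent of $(W_{\cI_u},U^s_{u,<j})$. Therefore
\begin{align}\label{eq_local}
I(X_j;A_u\mid\Omega_s)=\delta_j^s(g_u),\qquad I(X_j;A\mid\Omega_s)\leq\sum_{u\in\cR}\delta_j^s(g_u).
\end{align}

\emph{Step 2: The other messages of $\cB_j$.} Let $X'=W_{\cB_j\setminus\{k\}}$, and let $X'_u$ be its part stored at $u$. The messages in $X'$ are independent given $(W_k,\Omega_s)$, and each lies in at most $c$ of the tuples $X'_u$. Add single messages to this family until each is covered exactly $c$ times. Shearer's inequality \cite{shearer} states that the entropies of the members of such a family add up to at least $c$ times the joint entropy. Applied conditionally on $(A,W_k,\Omega_s)$, it gives
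\begin{align}
c\,I(X';A\mid W_k,\Omega_s)\geq\sum_{u\in\cR}I(X'_u;A_u\mid W_k,\Omega_s)=\sum_{u\in\cR}\big(\delta_j^s(g_u)-I(W_k;A_u\mid\Omega_s)\big).
\end{align}
The variable $\Omega_s$ is generated from $X_{[d]\setminus\{j\}}$ and independent randomness. Hence $I(W_k;A_u\mid\Omega_s)$ is at most $\hat\epsilon_u=I(W_k;A_u\mid X_{[d]\setminus\{j\}})$. With \eqref{eq_local}, we obtain
\begin{align}
I(W_k;A\mid\Omega_s)&=I(X_j;A\mid\Omega_s)-I(X';A\mid W_k,\Omega_s)\notag\\
&\leq\Big(1-\frac1c\Big)\sum_{u\in\cR}\delta_j^s(g_u)+\frac1c\sum_{u\in\cR}\hat\epsilon_u.\label{eq_useful}
\end{align}

\emph{Step 3: Decodability.} The message $W_k$ is a function of $(A,Y_0,Y_{<j},X_{>j})$, and $X_j$ is independent of $(Y_{<j},\Omega_s)$. Thus
\begin{align}
L_k&=I(W_k;A,Y_{<j},Y_0\mid\Omega_s)\\
&\leq I(W_k;A\mid\Omega_s)+I(X_j,A;Y_{<j}\mid\Omega_s)+H(Y_0)\\
&=I(W_k;A\mid\Omega_s)+I(Y_{<j};A\mid X_j,\Omega_s)+H(Y_0).
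\end{align}
Sum over $0\leq s<t$, and apply \eqref{eq_useful} and \eqref{eq_telescope}. Finally, average over the fixed queries and messages. The averages of $\Delta_j(g_u)$ and $\hat\epsilon_u$ are $\Delta_{u,j}(\bB_u)$ and $\epsilon_u$, and the average of $H(Y_l)$ is at most $y_l$.
\end{proof}

We use Theorem~\ref{thm_converse} by placing the desired message at a random position $j$, in such a way that the list $\bB_u$ reveals nothing about $j$. Then \eqref{eq_budget} bounds the expected profile.

\begin{lemma}[Complete systems]\label{lem_complete}
Let $d=1+\lfloor\frac{N-m}{r-1}\rfloor$. Consider a scheme for a system consisting of $\bS^M_{N,r,m}$ and possibly further messages. Let $\bar L$ and $\bar\gamma$ be the averages of $L_k$ and $\gamma_k$ over the messages of $\bS^M_{N,r,m}$. For all $\alpha,\beta\geq0$,
\begin{align}\label{eq_trade}
\alpha\bar x+\beta\bar\gamma\geq\Big(\bar L-\frac{\bar x}{M}\Big)\min_{t\in[d]}\Big[\frac{\alpha d}{(r-1)t}+\beta(t-1)\Big].
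\end{align}
In particular,
\begin{align}\label{eq_phi}
C(\bS^M_{N,r,m})\leq\frac1{\Phi(N,r,m)}+\frac1{mM},\qquad \Phi(N,r,m)=\min_{t\in[d]}\Big[\frac{md}{(r-1)t}+t-1\Big].
\end{align}
\end{lemma}

\begin{proof}
Choose $j\in[d]$ uniformly. Then choose, uniformly, disjoint sets of servers $\cR$, $\cO$ and $\cG_l$, $l\in[d]\setminus\{j\}$, of sizes $r$, $m-r$ and $r-1$, respectively. There are enough servers by the definition of $d$. For an $r$-set $S$ disjoint from $\cO$, let $\cM(S)$ be the $M$ messages of $\bS^M_{N,r,m}$ of type $(S,S\cup\cO)$. Put $\cB_0=\cG_0=\cG_j=\emptyset$ and
\begin{align}
\cB_j=\cM(\cR),\qquad \cB_l=\bigcup_{u\in\cR}\cM(\{u\}\cup\cG_l),\quad l\in[d]\setminus\{j\}.
\end{align}
Choose $k\in\cB_j$ uniformly. Then $k$ is a uniform message of $\bS^M_{N,r,m}$, independent of $j$, and Theorem~\ref{thm_converse} applies with $c=r$.

Let $u$ be uniform in $\cR$. Put $\cG'_j=\cR\setminus\{u\}$, and $\cG'_l=\cG_l$ for $l\neq j$. The tuple $(u,\cO,\cG'_1,\ldots,\cG'_d)$ is uniformly distributed whatever the value of $j$. It determines $\bB_u$, because $\cB_l\cap\cI_u=\cM(\{u\}\cup\cG'_l)$ for every $l\in[d]$. Hence $j$ is independent of $(u,\bB_u)$, and \eqref{eq_budget} gives
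\begin{align}\label{eq_position}
\E\,\Delta_{u,j}(\bB_u)\leq\binom{t+1}{2}\frac{\bar x}{d}.
\end{align}
By \eqref{eq_eps} with $\cF=\cB_j$, we have $\E\,\epsilon_u\leq\bar x/M$. The $d-1$ groups $\cG_l$ are exchangeable disjoint sets of helpers of $k$, and on average half of them precede $j$. So $\E\sum_{l<j}y_l\leq\bar\gamma/2$. Writing $L'=\bar L-\bar x/M$, the expectation of \eqref{eq_converse} becomes
\begin{align}\label{eq_lines}
tL'\leq(r-1)\binom{t+1}{2}\frac{\bar x}{d}+\frac{\bar\gamma}{2},\qquad t=1,2,\ldots.
\end{align}
The same argument with no groups, that is, with $d$ replaced by $1$, and with $t=1$, gives $L'\leq(r-1)\bar x$.

If $L'\leq0$, then \eqref{eq_trade} is trivial. Otherwise, let $z=(r-1)\bar x/(dL')\geq1/d$ and $g=\bar\gamma/L'\geq0$. Inequality \eqref{eq_lines} reads $g\geq2t-t(t+1)z$, and its boundary passes through $(\frac1t,t-1)$ and $(\frac1{t+1},t)$. If $z\geq1$, then $(z,g)$ dominates $(1,0)$ in both coordinates. If $z<1$, then $\frac1{t+1}\leq z\leq\frac1t$ for some $t\in[d-1]$, and $(z,g)$ lies on or above the segment between those two points. In both cases, $\frac{\alpha d}{r-1}z+\beta g$ is at least the minimum in \eqref{eq_trade}, as required.

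For $\bS^M_{N,r,m}$ itself, the average download is $D=m\bar x+\bar\gamma$. Thus $\bar x\leq D/m$, and \eqref{eq_trade} gives $D\geq(\bar L-\frac{D}{mM})\Phi(N,r,m)$. This is \eqref{eq_phi}.
\end{proof}

\section{Results on Two-Replicated Storage}\label{sec_two}
\begin{theorem}[Exact worst-case capacity]\label{thm_exact}
For all $2\leq m\leq N$,
\begin{align}\label{eq_exact}
C^*(N,2,m)=\Big(\min_{t\in[N-m+1]}\Big[\frac{m(N-m+1)}{t}+t-1\Big]\Big)^{-1}.
\end{align}
The capacity of $\bS^M_{N,2,m}$ exceeds \eqref{eq_exact} by at most $\frac1{mM}$. Further, fix $N$ and $m$, and draw the types of the messages independently and uniformly subject to $|\cR_k|=2$ and $|\cN_k|=m$. Then the capacity converges almost surely to \eqref{eq_exact} as $K\to\infty$.
\end{theorem}

\begin{remark}
The expression in brackets is convex in $t$. It equals $N$ at $t=N-m+1$ and, when $m<N$, it equals $N-1+\frac{m}{N-m}$ at $t=N-m$. Hence $C^*(N,2,m)>1/N$ exactly when $m<N/2$. In that range, the best $t$ is within one of $\sqrt{m(N-m+1)}$, which gives \eqref{eq_circle}.
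\end{remark}

\begin{remark}
The system $\bS^M_{N,2,2}$ is LPIR on the complete multigraph with $M$ parallel edges. Its limiting capacity as $M\to\infty$ is therefore given by \eqref{eq_exact}, and is about $1/\sqrt{8N}$ for large $N$. The multigraph scheme of \cite{local} achieves about $1/(4\sqrt N)$ in this limit.
\end{remark}

\begin{proof}
The converse, with the error term $\frac1{mM}$, is \eqref{eq_phi} for $r=2$.

For achievability, assume $|\cR_k|=2$ and $|\cN_k|=m$ for all $k$. Let $d=N-m+1$, $t\in[d]$ and $V=\F^d$, where $|\F|\geq N$. Choose Vandermonde vectors $\psi_1,\ldots,\psi_N\in V$, any $d$ of which form a basis. We apply Theorem~\ref{thm_scheme} with
\begin{align}
V_n=\Lambda^tV,\qquad E_{n,i}=\psi_v\wedge\Lambda^{t-1}V\quad\text{when }\cR_i=\{n,v\}.
\end{align}
Given $k$, the vectors $\psi_v$ of its $d-1$ helpers form a basis of a hyperplane $V'\subset V$. Let $T=\Lambda^tV/\Lambda^tV'$, whose dimension is $L=\binom{d-1}{t-1}$. Let every $\pi_n$ be the quotient map $\pi$, and for each helper $v$ let
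\begin{align}
B_v=\pi(\psi_v\wedge\Lambda^{t-1}V).
\end{align}

Let $u$ be any private server. Then $\psi_u$ and the helper vectors form a basis of $V$. The images of the wedge products of $\psi_u$ with $t-1$ helper vectors form a basis of $T$. This has two consequences. First,
\begin{align}\label{eq_onto}
\pi(\psi_u\wedge\Lambda^{t-1}V)=T,\qquad u\in\cN_k.
\end{align}
Second, $B_v$ is spanned by those basis elements that involve $\psi_v$. Each basis element involves $t-1$ helpers, so $\sum_{v\notin\cN_k}\dim B_v=(t-1)L$.

Now let $\cR_i=\{n,v\}$ with $n$ private. If $v$ is private, then $F_{n,i}=F_{v,i}=T$ by \eqref{eq_onto}. If $v$ is a helper, then $F_{n,i}=B_v=F_{v,i}$. This proves \eqref{eq_cancel}, and the first case with $i=k$ proves \eqref{eq_span}. The download is
\begin{align}
m\binom dt+(t-1)L=\Big(\frac{md}{t}+t-1\Big)L,
\end{align}
which matches the converse for the best $t$.

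For the random system, let $M$ and $M'$ be the smallest and the largest number of messages of a type. Almost surely, $M\to\infty$ and $M'/M\to1$. Given any scheme, keep the $M$ longest messages of each type. Since conditioning reduces entropy, the other messages can be fixed to values that do not increase the total download of the kept messages. This yields a scheme for $\bS^M_{N,2,m}$ whose rate is at least $M/M'$ times the original rate. The capacity thus lies between $C^*(N,2,m)$ and $\frac{M'}{M}\big(C^*(N,2,m)+\frac1{mM}\big)$.
\end{proof}

A motivation of \cite{source} is that some messages are more sensitive than others. We next bound only the average number of private servers.

\begin{theorem}[Message-dependent privacy levels]\label{thm_average}
Let $m\in[2,N)$ be rational, and require equal message lengths. The infimum of the capacity over all systems with $|\cR_k|\geq2$ for all $k$ and $\frac1K\sum_k|\cN_k|\leq m$ is $1/\Psi$, where
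\begin{align}
\Psi=\min_{t\in[N-1]}\Big[\frac{m(N-1)}{t}+\frac{(N-m)(t-1)}{N-2}\Big].
\end{align}
It is approached, as $M\to\infty$, by adding two-replicated extremely private messages to $\bS^M_{N,2,2}$ until they form a fraction $\nu=\frac{m-2}{N-2}$ of all messages.
\end{theorem}

\begin{remark}
For fixed $0<\nu\leq1/2$ and large $N$, the cost $\Psi$ is about $2N\sqrt{\nu(1-\nu)}$. Averaging the LPIR and GPIR costs would suggest only $\nu N+O(\sqrt N)$.
\end{remark}

\begin{proof}
In Corollary~\ref{cor_layer}, let $r=2$ and let $S$ be a uniform $(t+1)$-subset. Per desired symbol, a private server sends $\frac{N-1}{t}\geq1$ symbols and a helper sends $\frac{t-1}{N-2}\leq1$ symbols. Averaging over $k$ proves achievability.

In the stated system, $|\cN_k|$ has average $\nu N+2(1-\nu)=m$. The average download is $D=m\bar x+(1-\nu)\bar\gamma$, where $\bar\gamma$ refers to the messages of $\bS^M_{N,2,2}$. Apply \eqref{eq_trade} to this subsystem, with $d=N-1$, $\alpha=m$ and $\beta=1-\nu=\frac{N-m}{N-2}$. For the common length $L$, it gives $D\geq(L-\frac D{mM})\Psi$. So the rate is at most $\frac1\Psi+\frac1{mM}$.
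\end{proof}

\section{Results on Arbitrary Replication}\label{sec_r}
\begin{theorem}[Square-root law]\label{thm_order}
For all $2\leq r\leq m\leq N$,
\begin{align}
\frac{r-1}{4\sqrt{mN}}\leq C^*(N,r,m)\leq\frac{\sqrt2\,(r-1)}{\sqrt{mN}}.
\end{align}
If $N\geq2r$ and $m\geq\frac N2+r-2$, then $C^*(N,r,m)=\frac{r-1}{N}$.
\end{theorem}

\begin{proof}
For the lower bound, suppose first that $m<N/2$. Let $b=\binom r2$. In Corollary~\ref{cor_layer}, let $S$ contain each server independently with probability $p$. Then $\phi\geq bp^2(1-(r-2)p)$, and the download per desired symbol is at most $mp/\phi+Np$. Let $p$ tend to $\sqrt{m/(bN)}$ through rational values. At this limit, $(r-2)p\leq\sqrt{2m/N}<1$, so
\begin{align}\label{eq_bernoulli}
\frac1{C^*(N,r,m)}\leq\sqrt{\frac{mN}{b}}\,\Big(1+\frac1{1-\sqrt{2m/N}}\Big).
\end{align}
If $m\leq N/16$, the right side is less than $4\sqrt{mN}/(r-1)$, because $b\geq(r-1)^2/2$. If $m>N/16$, Remark~\ref{rem_gpir} gives the required bound.

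For the upper bound, \eqref{eq_phi} gives $C^*(N,r,m)\leq1/\Phi$, where $\Phi=\Phi(N,r,m)$. Put $a=\frac m{r-1}\geq1$, so that $\Phi=\min_{t\in[d]}(ad/t+t-1)$. Then $\Phi\geq a$ and $\Phi\geq2\sqrt{ad}-1\geq\sqrt{ad}$. Since $a+d\geq\frac N{r-1}$,
\begin{align}
\Phi^2\geq\frac{a(a+d)}{2}\geq\frac{mN}{2(r-1)^2}.
\end{align}

For the last claim, choose $m'$ with $m-r+2\leq m'\leq m$ such that $r-1$ divides $N-m'$. Then $m'\geq N/2\geq r$. Computed for $m'$, the parameters satisfy $a\geq d-1$. The minimum is then attained at $t=d$, and $\Phi(N,r,m')=a+d-1=\frac N{r-1}$. Hence $C^*(N,r,m)\leq C^*(N,r,m')\leq\frac{r-1}N$, and Remark~\ref{rem_gpir} gives equality.
\end{proof}

When $m$ is small compared with $N$, we can find the leading constant. It is attained by one storage pattern under a wide class of privacy patterns.

\begin{definition}[Balanced privacy]
A sequence of systems is balanced at level $m$ if $|\cN_k|\leq m$ for all $k$ and $\min_n|\cP_n|\geq(1-o(1))\,mK/N$.
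\end{definition}

\begin{theorem}[Sharp asymptotics]\label{thm_sharp}
Let $N\to\infty$, and let $2\leq r\leq m$ vary with $N$ so that $r^2m/N\to0$. Then
\begin{align}\label{eq_sharp}
C^*(N,r,m)=(1+o(1))\sqrt{\frac{r(r-1)}{8mN}}.
\end{align}
If $r\geq3$, the right side of \eqref{eq_sharp} is also the capacity of the complete $r$-uniform hypergraph, which has one message for each $r$-subset of servers, under any privacy patterns that are balanced at level $m$.
\end{theorem}

\begin{remark}
Local privacy on this hypergraph is balanced at level $r$. So for fixed $r\geq3$, its LPIR capacity is asymptotic to $\sqrt{(r-1)/(8N)}$. The condition $r\geq3$ is needed, since \cite{local} achieves the larger rate $1/(2\sqrt{N-1})$ on the simple complete graph.
\end{remark}

\begin{proof}
Achievability, for every system in question, follows from \eqref{eq_bernoulli}. For $r=2$, the converse follows from Theorem~\ref{thm_exact}. Let $r\geq3$.

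Balanced patterns exist on the complete hypergraph. To see this, choose each $\cN_k$ independently and uniformly among the $m$-sets containing $\cR_k$. Then $|\cP_n|$ is a sum of independent indicators with mean $mK/N\geq N-1$, and the Chernoff and union bounds apply. It therefore suffices to prove the converse for an arbitrary balanced pattern.

Identify each message with its storage set, and normalize all entropies so that the average length is $1$. Let $D$ and $\bar\gamma$ be the averages of $D_k$ and $\gamma_k$. By balance,
\begin{align}\label{eq_total}
D\geq(1-o(1))\,m\bar x+\bar\gamma.
\end{align}
Put $\lambda=\sqrt{N/m}$, so that $r=o(\lambda)$, and put $h=\bar\gamma/(N-r)$. We may assume $D\leq4\sqrt{mN}/r$, since otherwise the rate is already below the claimed value. Then $r\bar x=O(\lambda)$ and $rh=O(1/\lambda)$. By Bertrand's postulate, there is a prime $q\geq\max(r,\lambda^{3/4})$ with $q=o(\lambda)$. Let $d=\lceil\lambda^{3/2}r^{-1/2}\rceil$, so that $d/\lambda\to\infty$ and $r(q+d)=o(\lambda^2)$.

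\emph{The blocks.} Choose $j\in[d]$ uniformly. Then choose, uniformly, disjoint sets of servers $\cR$, $\cG_0$ and $\cG_l$, $l\in[d]\setminus\{j\}$, of sizes $r$, $(r-1)(q-1)$ and $r-1$, respectively. This uses $o(N)$ servers. Let $k$ be the message $\cR$. With $S$ ranging over the $(r-2)$-subsets of $\cG_0$, and $S'$ over its $(r-1)$-subsets, define
\begin{align*}
\cB_0&=\{\{u\}\cup S':u\in\cR\},\\
\cB_j&=\{\cR\}\cup\{\{u,v\}\cup S:u,v\in\cR,\ u\neq v\},\\
\cB_l&=\{\{u\}\cup\cG_l:u\in\cR\}\cup\{\{u,v\}\cup S:u\in\cR,\ v\in\cG_l\},\qquad l\in[d]\setminus\{j\}.
\end{align*}
Theorem~\ref{thm_converse} applies with $\cG_j=\emptyset$ and $c=2$.

Let $u$ be uniform in $\cR$, and define $\cG'_l$ as in the proof of Lemma~\ref{lem_complete}. For every $l\in[d]$, including $l=j$, the set $\cB_l\cap\cI_u$ consists of $\{u\}\cup\cG'_l$ and the messages $\{u,v\}\cup S$ with $v\in\cG'_l$. Thus $\bB_u$ is determined by $(u,\cG_0,\cG'_1,\ldots,\cG'_d)$, which is independent of $j$. Hence \eqref{eq_position} holds again.

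\emph{The term $\epsilon_u$.} Condition on $u$ and on the set $\Gamma=\cG_0\cup(\cR\setminus\{u\})$, which has $(r-1)q$ elements. The set $\cR\setminus\{u\}$ is then a uniform $(r-1)$-subset of $\Gamma$. We may generate it by first identifying $\Gamma$ with $[r-1]\times\mathbb{Z}_q$ through a uniform bijection, and then choosing uniformly one of the $q^2$ lines
\begin{align}
\ell=\{(i,ai+b):i\in[r-1]\},\qquad a,b\in\mathbb{Z}_q.
\end{align}
Since $2\leq r-1\leq q$, these lines are distinct, and any two share at most one point. Let $\cF$ consist of the $q^2$ messages $\{u\}\cup\ell$. A line disjoint from the chosen one gives a message of $\cB_0$, and a line that meets it gives a message of $\cB_j$. So $k$ is uniform in $\cF$, and $\cF\subseteq\cB_0\cup\cB_j$. It follows that $\epsilon_u\leq\epsilon_u(k,\cF)$, and \eqref{eq_eps} gives $\E\,\epsilon_u\leq\bar x/q^2$.

\emph{The helpers.} Let $\mathcal{H}$ be the event that every server in the sets $\cG_l$, including $\cG_0$, is a helper of $k$. Given $k$ and $j$, each of these servers is uniform in $[N]\setminus\cR$. Therefore
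\begin{align}
\Pr(\mathcal{H}^c\mid k)\leq\frac{r(q+d)m}{N-r}=o(1),\qquad \E[y_l\mathbf{1}_{\mathcal{H}}\mid j]\leq|\cG_l|\,h.
\end{align}
Multiply \eqref{eq_converse} by $\mathbf{1}_{\mathcal{H}}$, take expectations, and divide by $t$. This gives
\begin{align}
1-o(1)-rqh-\frac{r\bar x}{2q^2}\leq\frac{r(t+1)}{4d}\,\bar x+\frac{(r-1)d}{2t}\,h.
\end{align}
On the left, $rqh=O(q/\lambda)$ and $r\bar x/q^2=O(\lambda/q^2)$ both tend to zero. Choose
\begin{align}
t=\Big\lceil\frac d\lambda\sqrt{\frac{2(r-1)}{r}}\,\Big\rceil,
\end{align}
which tends to infinity. The right side is then $(1+o(1))\sqrt{\frac{r(r-1)}{8mN}}\,(m\bar x+\bar\gamma)$. By \eqref{eq_total}, the rate $1/D$ is at most the right side of \eqref{eq_sharp}. All error terms are independent of the scheme, so the same bound holds for the capacity.
\end{proof}

\section{Conclusion and Future Work}\label{sec_conc}
In this paper, we studied the rate that can be guaranteed when each message is hidden from at most $m$ of $N$ servers. With two copies per message, we found this rate exactly, showed that large random systems have the same capacity in the limit, and showed that it improves on GPIR precisely when $m<N/2$. With $r$ copies, the guaranteed rate has order $r/\sqrt{mN}$. We found it exactly for $N\geq2r$ and $m\geq N/2+r-2$, and asymptotically for $r^2m=o(N)$.

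For $r\geq3$, the exact value between these two ranges is open, and so is the largest $m$ for which a gain over GPIR is guaranteed. Individual systems, such as the paths and cycles of \cite{source}, can have much larger capacity than the worst case, and it would be useful to know for which sparse systems Theorem~\ref{thm_converse} is tight. Our optimal scheme uses $\binom{N-m}{t-1}$ symbols per message, and the shortest length that attains \eqref{eq_exact} is unknown. Colluding servers are another natural direction.

\end{document}
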